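# Minimal Group Size for the Synchronous End of Chaotic Bursts in Weakly Coupled Noisy Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regular rhythm of chaotically bursting cells coupled through a mean field is attributed to an avalanche that ends all their bursts at once. We determine how many cells this avalanche needs. We consider $2\le N\le1/\sigma$ identical Rulkov maps that approach the crisis together. The coupling $\epsilon$ tends to zero, the noise is much weaker but at least $\epsilon^{5/4}$, and the slow rate $\sigma$ is smaller than every power of $\epsilon$. We prove that there is a sharp threshold $N_c=\ln(1/\sigma)/I_*$, with $I_*$ given by an exact formula. Above it, sufficiently close cells stop together. Below it, the ends of the bursts are spread over a time of order $\epsilon/\sigma$, even for cells that would stop together if uncoupled.

---

Small neural circuits often produce rhythms that are far more reliable than the activity of their members. Rulkov [1] reproduced this *chaos regularization* in a group of two-dimensional maps and explained it by two effects. The chaotic spikes average out in the mean field. Then each cell that falls silent lowers this field, and the resulting avalanche stops the other cells whatever their chaotic trajectories. He noted that regularization is visible even with two cells.

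The model has since been studied widely, mainly by simulation and bifurcation analysis [2,3]. The closest work to ours is that of Jaquette *et al.* [4], who used simulations and a probabilistic model to argue that a single cell becomes regular on the slow time scale as the slow rate decreases. In other chaotic ensembles, finite size is found numerically to cause a gradual loss of coherence, with phase diffusion proportional to $1/N$ [5]. Does the avalanche also weaken gradually as the group shrinks? How small can a group be and still use it?

Here we show that below a sharp size the interaction at the end of a burst changes sign. We study

$$
\begin{aligned}
x_i(n+1)&=\frac{\alpha}{1+x_i(n)^2}+y_i(n)+\frac{\epsilon}{N}\sum_{j=1}^N x_j(n)+\eta\,\xi_i(n),\\
y_i(n+1)&=y_i(n)-\sigma x_i(n)-\beta .
\end{aligned}\tag{1}
$$

These are the equations of [1] for identical cells, with added independent noises $\xi_i(n)$ uniform on $[-1,1]$. We fix $\beta/\sigma$ and $4<\alpha<8/\sqrt3$, the range in which bursts end by an external crisis.

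Write $\alpha=2(b+1/b)$ with $1<b<\sqrt3$. The crisis occurs at $y=\gamma:=b-\alpha$, where the fast map is

$$F(x)=b-\frac{\alpha x^2}{1+x^2}.$$

It sends $0\mapsto b\mapsto-b$. The fixed point $-b$ has multiplier $\lambda=4/(1+b^2)\in(1,2)$, and the stable rest point is $x_*=-(1+\sqrt{1+b^2})/b$. On $[-b,b]$ there is an absolutely continuous invariant probability $\mu$, computed below, with mean $\bar x$. We assume that firing cells drift toward the crisis:

$$v:=\bar x+\beta/\sigma>0 .$$

For $\beta=\sigma$ this includes $4<\alpha\le4.45$.

The influence of a neighbor at position $x$ will be measured by

$$
W(x)=\frac1Z\Big[-\lambda x+\sum_{k\ge1}\lambda^{1-k}F^k(x)\Big],\qquad Z=\frac{\lambda(2-\lambda)}{\lambda-1}.\tag{2}
$$

With $\Lambda=\ln(1/\sigma)$, define

$$
\Psi(t)=\ln\!\int\! e^{-tW}d\mu,\quad I(a)=\sup_{t\ge0}[-ta-\Psi(t)],\quad I_*=I(x_*),\quad N_c=\frac{\Lambda}{I_*}.
$$

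All limits are taken along arbitrary sequences satisfying

$$
\epsilon\to0,\qquad \epsilon^{5/4}\le\eta=o(\epsilon),\qquad \frac{\Lambda}{\ln(1/\epsilon)}\to\infty,\qquad 2\le N\le\frac1\sigma.\tag{3}
$$

For random quantities, $o(1)$ means convergence to zero in probability. "With high probability" means with probability tending to one.

We follow the final stretch of a burst, starting from any state with

$$
y_i(0)=\gamma+\epsilon z_i,\quad M_0\le z_1\le\dots\le z_N\le M,\quad |x_i(0)|\le b+\frac{\epsilon z_i}{\sqrt{\lambda-1}}.\tag{4}
$$

Here $M_0=M_0(\alpha)$ is large and $M\ge M_0$ is any constant. The interval allowed for $x_i(0)$ contains the firing attractor, and no independence between the cells is assumed. A cell *stops* when $x_i<-b-d$, where $d=d(\alpha)$ is a small constant. Until then it is *firing*. We measure time by $\tau=v\sigma n/\epsilon$, and denote the ordered stopping times by $\tau_1\le\dots\le\tau_N$.

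**Theorem 1.** *Assume (3) and (4). For every $\kappa\in(0,1)$ there is $c>0$ with the following properties.*

*(a) If $N\le(1-\kappa)N_c$, then $\tau_N-\tau_1\ge c$ with high probability.*

*(b) If $N\ge(1+\kappa)N_c$ and $z_j-z_1\le c(j-1)/N$ for all $j$, then $\tau_N-\tau_1=o(1)$.*

When the slow variables are initially equal, we obtain every stopping time. Let $w:[0,\infty]\to[W(b),\bar x]$ be the decreasing inverse of $I$, and put

$$
g_j=\frac1N\Big[(j-1)x_*+W(0)+(N-j)\,w\Big(\frac{\Lambda}{N-j}\Big)\Big],\tag{5}
$$

where the last term is zero for $j=N$.

**Theorem 2.** *Assume (3) and (4). If all $z_i=z$, then, uniformly in $k$,*

$$\tau_k=z+\max_{j\le k}g_j+o(1).\tag{6}$$

*If the coupling term is deleted from (1), then for arbitrary $z_i$ in (4), cell $i$ stops at $z_i+o(1)$, uniformly in $i$.*

**Corollary.** *Assume (3) and (4), with all cells in the same initial state and $N\le(1-\kappa)N_c$. There is $c>0$ such that, eventually, no interval of $c\epsilon/\sigma$ iterations contains the stopping time of a given cell with probability above $1-c$. Without the coupling, this time is deterministic up to $o(\epsilon/\sigma)$ iterations.*

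Below $N_c$, therefore, coupling makes the end of a cell's burst less predictable. The effect is a noise-induced crisis [6] in which the other cells supply the fluctuations. The running maximum in (6) is analogous to the failure rule for a bundle of fibers [7]. The rest of the paper proves these statements.

***Chaos at the crisis.*** Put $h=\sqrt{1+b^2}\in(\sqrt2,2)$ and $D(x)=2h/(1+x^2)$. Direct calculation gives

$$
\frac{b+F}{b-F}=\frac{b^2-x^2}{h^2x^2},\qquad b^2-F^2=\frac{F'^2}{D^2}\,(b^2-x^2).\tag{7}
$$

The substitution $x=-b\cos\theta$ thus turns $F$ into the analytic circle map $T$ with

$$\tan(T/2)=h^{-1}\tan\theta,\qquad T'=D\ge\sqrt\lambda>1 .$$

In the variable $u=\tan(\theta/2)$ this is $u\mapsto 2u/[h(1-u^2)]$, a form of the generalized Boole transformation [8]. It preserves the upper half-plane and fixes $is_0$, where $s_0^2=\sqrt\lambda-1$. Hence it preserves the Cauchy law of scale $s_0$. The image of this law is $\mu$, and

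$$\bar x=-b\,\frac{1-s_0}{1+s_0}.$$

We use the standard spectral gap for smooth expanding circle maps [9]. If $P$ is the transfer operator of $T$ and $f_0>0$ is its smooth invariant density, then for some $\vartheta<1$

$$\Big\|P^nf-f_0\!\int\! f\Big\|_{BV}\le C\vartheta^n\|f\|_{BV},\tag{8}$$

where $BV$ denotes the bounded variation norm.

The function $W$ is continuous and its weights sum to one. Thus $W(x_*)=x_*$ and $\int W\,d\mu=\bar x>x_*$. Moreover,

$$
W(b)=-\frac{2b}{b^2-1},\qquad B:=x_*-W(b)=\frac{h(1+h)(2-h)}{b(b^2-1)}>0.\tag{9}
$$

The point $b$ is the unique minimum of $W$ on $[x_*,b]$. On $[-b,b]$ this follows term by term from (2). On $[x_*,-b]$ we have $-\lambda x\ge\lambda b$ and $F^k(x)\ge x_*$, so it follows from

$$\frac{|x_*|-b}{b(\lambda-1)}=\frac{h^2}{(h-1)(h+2)}<2 .$$

Since $\mu$ has no atom at $b$, the convex function $I$ decreases continuously from $\infty$ to $0$ on $(W(b),\bar x]$. In particular $0<I_*<\infty$. The definition of $I$ gives $w(s)=\sup_{t>0}[-s-\Psi(t)]/t$. Consequently,

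$$
G(p):=(1-p)x_*+p\,w\Big(\frac{\Lambda}{Np}\Big)=\sup_{t>0}\Big[(1-p)x_*-\frac{\Lambda/N+p\Psi(t)}{t}\Big]\tag{10}
$$

is convex in $p$, with $G(0)=x_*$. It is jointly continuous in $(p,\Lambda/N)\in[0,1]\times[0,\infty]$. Since

$$g_j=G(1-j/N)+(W(0)-x_*)/N,$$

the numbers $g_j$ are equicontinuous as functions of $j/N$.

***Escape of one cell.*** Choose $d$ so small that

$$
\lambda^{0.995}\le|F'|\le\lambda^{1.005}\ \text{ for }\ \big||x|-b\big|\le2d,\qquad D\ge\lambda^{1/3}\ \text{ for }\ |x|\le b+2d .
$$

Constants $C$ depend only on $\alpha$, $\beta/\sigma$ and $M$. Constants $c>0$ may also depend on tolerances fixed earlier. Set

$$L=\lceil\ln^2(1/\epsilon)\rceil,\qquad z_i(n)=\frac{y_i(n)-\gamma}{\epsilon},\qquad \overline W(n)=\frac1N\sum_jW(x_j(n)).$$

We work up to a sufficiently large constant value of $\tau$, that is, for $O(\epsilon/\sigma)$ iterations. By induction, during this time the $z_i(n)$ are bounded, the $x_i(n)$ stay in $X=[x_*-\sqrt\epsilon,\,b+\sqrt\epsilon]$, and

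$$e_i(n):=x_i(n+1)-F(x_i(n))=O(\epsilon).$$

A stopped cell remains stopped. After $O(\ln(1/\epsilon))$ further steps it is *at rest*, meaning within $\sqrt\epsilon$ of $x_*$.

Let $Q=[-b+C_0\epsilon,\,b-C_0\epsilon]$ with $C_0$ large. The *departure time* of a cell is its last time in $Q$ before it stops.

**Lemma 1.** *(a) If cell $i$ departs at time $n$, then $n>L$, $|x_i(n)|\le C\sqrt\epsilon$, and the cell lies to the left of $Q$ from time $n+2$ on. Moreover,*

$$z_i(n)+\overline W(n)\le o(1).$$

*(b) Fix $\kappa>0$. If $|x_i(n)|\le\epsilon$ and $z_i(n)+\overline W(n)\le-\kappa$, then cell $i$ stops within $L$ steps.*

*Proof.* During the first $2L$ steps, $|e_i/\epsilon-z_i|$ is bounded by a constant depending only on $\alpha$. The number $\chi=(\lambda-1)^{-1/2}$ satisfies $\chi>1$ and $(\lambda-1)\chi<1$. Linearization at $\pm b$ shows that, for large $M_0$, the interval in (4) is invariant during these steps. Its points to the left of $Q$ move right by at least $\epsilon$ per step, and its points to the right of $Q$ map to $-b+O(\epsilon)$. Thus every cell visits $Q$ at a time in $(L,2L]$.

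Since $\lambda>1$ and $C_0$ is large, no point of $Q$ maps to the left of $Q$. It can map to the right of $Q$ only if $|x|\le C\sqrt\epsilon$, and then its second image is $-b+O(\epsilon)$. A point to the left of $Q$ cannot jump over $Q$. This proves the first sentence of (a).

Suppose now that $|x_i(n)|\le C\sqrt\epsilon$. For fixed $k$, linearization along $0,b,-b,-b,\dots$ gives

$$
x_i(n+k+2)+b=\lambda^k\Big[\lambda\alpha x_i(n)^2-\lambda e_i(n)+\sum_{l=1}^{k+1}\lambda^{1-l}e_i(n+l)\Big]+o(\epsilon).
$$

For fixed $l$,

$$e_i(n+l)=\epsilon z_i(n)+\frac\epsilon N\sum_jF^l(x_j(n))+o(\epsilon).$$

Completing the geometric series, we obtain

$$
x_i(n+k+2)+b=\lambda^k\big[\lambda\alpha x_i(n)^2+\epsilon Z\,(z_i(n)+\overline W(n))\big]+R,
$$

where $|R|\le C\epsilon$ for small $\epsilon$, with $C$ independent of $k$.

Choose $k$ with $\lambda^kZ\kappa>C_0+C+1$. If $z_i(n)+\overline W(n)\ge\kappa$, the cell returns to $Q$, which proves (a). Under the hypothesis of (b), it falls below $-b-C_0\epsilon$. Its distance from $-b$ then grows geometrically until it stops. ∎

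***Loss of memory.*** The coupling is stronger than the noise, so approximate independence of the cells requires proof. We first let an outside observer steer one cell, using imprecise readings of its position. A *steered cell* obeys

$$x_{n+1}=F(x_n)+u_n+\eta'\xi_n,\qquad x_0\in X,\quad \eta/2\le\eta'\le2\eta,\quad |u_n|\le C\epsilon .$$

The input $u_n$ is any function of the readings $o_0,\dots,o_n$, where

$$o_k=x_k+\rho\zeta_k,\qquad\rho=\epsilon^{0.3},$$

and the $\zeta_k$ are independent and uniform on $[-1,1]$. As in work on random multimodal maps [10], the noise will repair the contraction at the critical point.

**Lemma 2.** *The following statements hold uniformly over steered cells.*

*(a) The law of $x_L$ is within $o(1)$ in total variation of $q\mu+(1-q)\mu'$, for some $q\in[0,1]$ and some probability $\mu'$ supported on the states at rest.*

*(b) With probability at least $c\epsilon$, either the cell has stopped by time $L$ or $|x_L|\le\epsilon$.*

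*Proof. Step 1: the distribution spreads.* Put $\omega(x)=(|b^2-x^2|+\epsilon^{0.9})^{1/2}$. For $e=O(\epsilon)$ and $\epsilon^{0.42}\le|x|\le b+2d$, we claim that

$$|F'(x)|\,\omega(x)\ge\lambda^{1/4}\,\omega(F(x)+e).\tag{11}$$

By (7), it suffices to check that

$$(1-\lambda^{-1/6})F'^2|b^2-x^2|+F'^2\epsilon^{0.9}\ge\lambda^{1/2}\epsilon^{0.9}(1+o(1)).$$

Within $2d$ of $\pm b$ the second term suffices. Elsewhere the first term is at least $c\epsilon^{0.84}$.

Keep $\xi_0$ hidden, and condition on the readings and the later noises as they occur. Initially $x_1$ is uniform on an interval $J_1$ of length $2\eta'$. Follow its images $J_n$ until one of the following events occurs, with priority in this order:

- (A) $|J_n|\ge\epsilon^{0.43}$;
- (B) $J_n$ meets $[-\epsilon^{0.42},\epsilon^{0.42}]$;
- (C) $J_n$ meets $(-\infty,-b-2d)$.

A reading leaves the conditional law unchanged if $J_n\subset[o_n-\rho,o_n+\rho]$. This fails with probability at most $|J_n|/\rho\le\epsilon^{0.13}$ per step, and we discard these failures.

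By (11), one of (A)–(C) occurs within $O(\ln(1/\epsilon))$ steps. Before that, $\ln|F'|$ varies by $O(\epsilon^{0.01})$ on $J_n$. The conditional density is therefore uniform up to a factor $1+o(1)$. In case (C), the cell has stopped.

In case (B), reveal $x_n$ and restart with $\xi_n$ hidden. After $k$ steps the new interval has length at least $c\eta\lambda^{0.995k}$. It lies within $C\epsilon^{0.84}\lambda^{1.005k}$ of $\pm b$, as long as this bound is below $2d$. The length reaches $\epsilon^{0.43}$ by the time $\lambda^{0.995k}$ reaches $C\epsilon^{-0.82}$. The distance bound is then still $O(\epsilon^{0.01})$, so the second run ends in (A).

Thus, with probability $1-o(1)$, after $O(\ln(1/\epsilon))$ steps the cell has either stopped or has conditional density $(1+o(1))/|J|$ on an interval $J\subset X$ with $|J|\ge\epsilon^{0.43}$. It remains to treat the latter case. Reset the clock, let $m\in[L/2,L]$ be the number of steps left, and condition on all the remaining $\xi_n$.

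*Step 2: most unperturbed orbits avoid the critical point.* Let $J^-$ be the part of $J$ below $-b-\epsilon^{0.44}$. All its points are at rest by time $m$. Let $J'$ consist of the points of $J\cap[-b,b]$ at distance at least $\epsilon^{0.44}$ from $\pm b$ and from the ends of $J$. Then $|J^-|+|J'|=(1-o(1))|J|$.

Call $\tilde x_0\in J'$ *good* if its unperturbed orbit $\tilde x_n=F^n(\tilde x_0)$ avoids $H=\{|x|<\epsilon^{0.46}\}$ for $0\le n<m$. Let $f$ be the even density in $\theta$ representing $\mathbf 1_{J'}dx/|J|$, so that $\|f\|_{BV}\le C\epsilon^{-0.43}$. At time $m$, the good orbits have density at least

$$P^mf-\sum_{n<m}P^{m-n}(\mathbf 1_HP^nf).\tag{12}$$

By (8), $P^mf=f_0\int f+o(1)$ uniformly, and each subtracted term has mass $O(\epsilon^{0.03})$.

We also need a pointwise bound on $H$. For $n\le m/2$, (8) bounds each subtracted term by $C\epsilon^{0.03}+C\vartheta^{m/2}\epsilon^{-0.43}$. For $n>m/2$ we have $\|P^nf\|_{BV}\le C$, and the bound is $C\epsilon^{0.46}+C\vartheta^{m-n}$. A point of $H$ lands within $C\epsilon^{0.92}$ of $-b$ after two steps. It therefore needs at least $c\ln(1/\epsilon)$ steps to return, and terms with smaller $m-n$ vanish on $H$.

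It follows that (12) equals $f_0\int f+o(1)$, both in $L^1$ and uniformly on $H$.

*Step 3: the steered cell follows the good orbits.* Along a good orbit, $b^2-\tilde x_n^2\ge c\epsilon^{0.92}$ for $n\le m$. Indeed, by (7) this quantity increases during steps taken near $\pm b$, and it is at least $c\tilde x_n^2$ after any other step. Hence the angles $\tilde\theta_n\in[0,\pi]$ stay at distance at least $c\epsilon^{0.46}$ from $0$ and $\pi$.

Fix a sequence of readings. This fixes the perturbations $e_n=u_n+\eta'\xi_n$. Put $x_m=\tilde x_m$, and solve $F(x_n)=x_{n+1}-e_n$ backward, giving $x_n$ the sign of $\tilde x_n$.

Subtracting $e_n$ moves the angle by $O(\epsilon^{0.54})$, with derivative $1+O(\epsilon^{0.08})$. The inverse branches of $T$ contract by $\lambda^{-1/2}$. Backward induction gives

$$|x_n-\tilde x_n|\le C\epsilon^{0.54},\qquad \frac{dx_0}{d\tilde x_0}=1+O(L\epsilon^{0.08}).$$

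In particular $x_0\in J$. The map $\tilde x_0\mapsto x_0$ is injective, because the signs and the endpoint determine the unperturbed orbit.

The joint density of the initial point and the readings is

$$\frac{1+o(1)}{|J|}\prod_{n<m}\frac{\mathbf 1\{|o_n-x_n|\le\rho\}}{2\rho}.$$

For each fixed sequence of readings, change variables to $\tilde x_0$ and replace each indicator by the smaller one $\mathbf 1\{|o_n-\tilde x_n|\le\rho-C\epsilon^{0.54}\}$. Integration over the readings now gives $(1-C\epsilon^{0.24})^m=1-o(1)$.

Thus the law of $x_m$ dominates $1-o(1)$ times the measure carried by the good orbits. Together with $J^-$, this accounts for mass $1-o(1)$ and proves (a). For (b), either $|J^-|\ge|J|/3$, or $\int f\ge1/2$ and the estimate on $H$ applies. ∎

We now transfer this result to the group.

**Lemma 3.** *Let $S$ be a set of cells and let $\phi_j\ge0$ be bounded functions. Conditionally on the history up to time $n$,*

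$$
e^{-o(1)|S|}\prod_{j\in S}\inf E\phi_j(x_L)\;\le\; E\prod_{j\in S}\phi_j(x_j(n+L))\;\le\; e^{o(1)|S|}\prod_{j\in S}\sup E\phi_j(x_L).
$$

*The extrema are over steered cells, and the $o(1)$ is deterministic and uniform.*

*Proof.* Attach readings to the cells in $S$, and modify (1) during these $L$ steps. In the mean field, replace $x_j$ by its reading for every $j\in S$. For these cells also freeze $y_j$, and round the total input added to $F$ to a multiple of $\epsilon^2$.

Along a given path, this moves the center of the transition density of cell $j$ by at most

$$\Delta_j=\epsilon\rho|S|/N+(C\sigma L+\epsilon^2)\mathbf 1_{j\in S}.$$

Give the modified cells noise of half-width $\eta+\Delta_j$ for the upper bound, and $\eta-\Delta_j$ for the lower bound. The true path density is bounded by the corresponding modified density times $\prod_j(1\pm\Delta_j/\eta)^L$. This factor is $e^{\pm o(1)|S|}$, because $L\epsilon\rho/\eta\le L\epsilon^{0.05}$.

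In either modified system, regard the readings and the paths outside $S$ as observed. All inputs are functions of the observations. The joint density then factorizes: given the observations, the cells in $S$ are independent, and the law of each is determined by its own inputs and readings.

Let $V_j$ be the largest conditional expectation of $\phi_j$ at the final time that further steering of cell $j$ can achieve. It is defined by backward induction over the finite set of inputs, and it is a supermartingale under any choice of inputs. The next readings are conditionally independent, so $\prod_jV_j$ is also a supermartingale. This proves the upper bound. Minimizing instead gives a submartingale and the lower bound. ∎

A first consequence is the drift law

$$z_i(n)=z_i-\tau+o(1),\tag{13}$$

uniformly over all cells until they stop. To prove it, let $Y(x)=x-\bar x$ for firing states and $Y(x)=0$ otherwise. Lemmas 2 and 3, with $S=\{i\}$ and $\phi=C\pm Y$, show that $Y(x_i(n+L))$ has conditional mean $o(1)$ at time $n$.

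Apply Azuma's inequality on each residue class of $n$ modulo $L$. For fixed $\delta>0$, some partial sum of $Y(x_i(n))$ exceeds $\delta\epsilon/\sigma$ in absolute value with probability at most $2L\exp[-c\epsilon/(\sigma L)]$. A union bound over $N\le1/\sigma$ cells proves (13).

By Lemma 1(a) and (13), every departure at time $\tau$ satisfies

$$\overline W\le\tau-z_1+o(1).\tag{14}$$

***Avalanche.*** We next show that the cells stop no later than (6) predicts.

**Lemma 4.** *Uniformly in $k$, $\ \tau_k\le\max_{j\le k}(z_j+g_j)+o(1)$.*

*Proof.* Fix $\kappa>0$, and then a sufficiently small $\delta>0$. When exactly $j-1$ cells have stopped, call a firing cell $i$ *ready* if $z_i(n)+g_j\le-\kappa$. We claim that, with conditional probability at least $\sigma^{1-c}$, either this cell or more than $\delta N$ cells stop within the next $2L$ steps.

Let $S$ consist of the $m=N-j$ other firing cells. It suffices to obtain, with that probability, both of the following at time $n+L$:

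1. Cell $i$ has stopped or $|x_i|\le\epsilon$.
2. More than $\delta N$ cells of $S$ have stopped, or the sum of $W$ over $S$ is at most $m\,w(\Lambda/m)+C\delta N$.

Indeed, unless the claimed event has already occurred, we then have $\overline W\le g_j+C\delta+o(1)$, and Lemma 1(b) applies. Event 1 alone has probability at least $c\epsilon=\sigma^{o(1)}$, which settles $m=0$. For $m\ge1$, take a large constant $A=A(\delta)$.

Suppose that $m\ge A\Lambda$. Then $w(\Lambda/m)\ge\bar x-\delta$. Apply Lemma 3 with $\phi=e^{t(W-\bar x)}$ on firing states and $\phi=1$ otherwise. For small $t>0$, Lemma 2 gives $E\phi\le e^{Ct^2}+o(1)$. By Markov's inequality, event 2 fails with probability at most $e^{-c_\delta m}$, where $c_\delta>0$ does not depend on $A$. This is at most $\sigma=o(\epsilon)$ for large $A$, and the claim follows.

Suppose that $m<A\Lambda$. Put

$$a=w(\Lambda/m)+\delta/2,\qquad c'=\frac{\delta}{2(\bar x-W(b))}.$$

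Convexity gives $I(a)\le(1-c')\Lambda/m$. Cramér's theorem [11] states that, for fixed $a>W(b)$, the mean of $W$ over $m$ independent samples of $\mu$ is at most $a$ with probability $e^{-mI(a)+o(m)}$. Using it on a finite grid of levels, we find for all $1\le m<A\Lambda$ that this mean is at most $w(\Lambda/m)+\delta$ with probability at least

$$c\,e^{-m[I(a)+c'/(2A)]}\ge c\,\sigma^{1-c'/2}.\tag{15}$$

Partition $[-b,b]$ into finitely many intervals $A_l$ on which $W$ varies by at most $\delta$. Define

$$\phi_l=\mathbf 1_{A_l}+\mu(A_l)\mathbf 1_{\rm stopped}.$$

Then $\sum_l\phi_l\le1$, and Lemma 2 gives $\inf E\phi_l\ge(1-o(1))\mu(A_l)$.

Consider the assignments of intervals to the cells in $S$ for which the mean of $\sup_{A_l}W$ is at most $w(\Lambda/m)+2\delta$. The sum over these assignments of the corresponding products of the $\phi_l$ is at most the indicator of event 2. Multiply by the indicator of event 1 and apply the lower bound of Lemma 3 to each term. By (15), the two events occur together with probability at least

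$$c\epsilon\, e^{-o(\Lambda)}\sigma^{1-c'/2}\ge\sigma^{1-c'/4}.$$

This proves the claim.

Divide time into stages, each consisting of $\lceil\sigma^{-1+c/2}\rceil$ blocks of $2L$ steps. A stage lasts $o(1)$ in the variable $\tau$. The probability that a given cell is ready throughout a given stage while at most $\delta N$ cells stop is at most $\exp(-\sigma^{-c/2})$. With high probability this happens for no cell and no stage.

Consider times after $\max_{j\le k}(z_j+g_j)+3\kappa$ at which $j-1<k$ cells have stopped. By (13), the ordering of the $z_i$ and the equicontinuity of the $g_j$, every firing cell with $i\le\min(k,j+\delta N)$ is ready. Each stage therefore brings the number of stopped cells to at least $k$, or increases it by more than $\delta N$. At most $1/\delta+1$ stages are needed. Since $\kappa$ is arbitrary, the lemma follows. ∎

***Survival of the last cells.*** It remains to show that the cells cannot stop earlier. Passing to subsequences, we may assume that $N/\Lambda\to\nu\in[0,\infty]$.

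**Lemma 5.** *If $\nu>0$, then $\tau_k\ge z_1+\max_{j\le k}g_j-o(1)$, uniformly in $k$.*

*Proof.* Fix $t>0$. Put $\phi=e^{-tW-\Psi(t)}$ on firing states and $\phi=e^{-t(W-x_*)}$ on stopped states. Lemma 2 gives $\sup E\phi\le1+o(1)$. By Lemma 3, at any given time $n\ge L$,

$$\prod_i\phi(x_i(n))\le e^{o(N)}/\sigma$$

except with probability $\sigma$. There are $O(\epsilon/\sigma)$ times, so with high probability this holds at all of them. If $p$ is the fraction of firing cells, it says that

$$\overline W\ge(1-p)x_*-\frac{\Lambda/N+p\Psi(t)}{t}-o(1).$$

Since $\Lambda/N\to1/\nu<\infty$, compactness shows that finitely many values of $t$ approximate the supremum in (10) to any fixed accuracy, uniformly in $p$. Hence

$$\overline W\ge G(p)-o(1).\tag{16}$$

A cell that has departed but not stopped is a firing cell that lies outside $Q$ or in $|x|\le C\sqrt\epsilon$. By Lemma 2, such states have probability $o(1)$ for a steered cell. By Lemma 3, at least $\delta N$ cells occupy them at a given time with probability at most $2^N[o(1)]^{\delta N}$. For fixed $\delta$ this is eventually less than $\sigma$, because $\nu>0$.

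A union bound over time now shows that $p=1-j/N+o(1)$ at the $j$th departure. By (14) and (16), that departure occurs no earlier than $z_1+g_j-o(1)$. For $j\le k$, it precedes $\tau_k$. ∎

When $\nu=0$, rare configurations are no longer excluded by their probability, and we count spikes instead. In this case, uniformly in $j$,

$$
g_j=g_j^0+o(1),\qquad g_j^0=\frac{W(0)+(N-1)W(b)}{N}+B\,\frac{j-1}{N}.\tag{17}
$$

**Lemma 6.** *If $\nu=0$, then $\tau_N\ge z_1+g_1^0+c_0/4-o(1)$, where $c_0=c_0(\alpha)>0$. If also all $z_i=z$, then $\tau_j\ge z+g_j^0-o(1)$, uniformly in $j$.*

*Proof.* Choose a small neighborhood $U$ of $b$ such that $U$ and $F(U)$ stay away from $0$. Since $b$ is the unique minimum of $W$ on $[x_*,b]$, there is $c_0>0$ with

$$W\ge W(b)+c_0\mathbf 1_{X\setminus U}-o(1)\quad\text{on }X.$$

Let the $j$th departure be that of cell $i$, at iteration $n$ and time $\tau$. Suppose that $l$ specified cells are at rest at iterations $n-1$ and $n$. By (14), at any departure at either iteration, the number of cells outside $U$, apart from these $l$ cells and the departing one, is at most

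$$K=\frac{N}{c_0}\big(\tau-z_1-g^0_{l+1}+o(1)\big).$$

Cells that depart at $n$, or that departed no later than $n-2$, lie outside $U$ at iteration $n$. There are therefore at most $l+1+K$ of them.

If some cell departs at $n-1$, then the other cells departing at $n-1$ lie outside $U$ at that iteration. So does cell $i$, whose next position is near $0$. Thus at most $K$ cells depart at $n-1$. Altogether $j\le l+1+2K$, or

$$\tau\ge z_1+g^0_{l+1}+\frac{c_0(j-l-1)}{2N}-o(1).\tag{18}$$

Taking $l=0$ and $j=N\ge2$ proves the first assertion.

For the second, fix $\kappa>0$ and let $l$ be the number of indices $k$ with $z+g_k^0+\kappa\le\tau$. By Lemma 4, at least $l$ cells stopped before $\tau-\kappa/2$. They are now at rest, and $l\le j-1$. By the choice of $l$, we have $\tau<z+g^0_{l+1}+\kappa$.

Inequality (18) first gives $(j-l-1)/N\le C\kappa$. Together with (17), it then gives $\tau\ge z+g_j^0-C\kappa$. Finally, $\tau_j\ge\tau$ and $\kappa$ is arbitrary. ∎

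***The threshold.*** Formula (6) follows from Lemmas 4–6. Without coupling, Lemma 1 holds with $\overline W$ replaced by zero, while Lemma 3 and (13) are unchanged. Cell $i$ then cannot depart before $z_i-o(1)$. After $z_i+\kappa$, it stops with probability at least $c\epsilon$ in each block of $2L$ steps. A union bound over the cells completes the proof of Theorem 2.

For Theorem 1(a), Lemma 4 gives $\tau_1\le z_1+g_1+o(1)$. If $\nu=0$, Lemma 6 yields $\tau_N-\tau_1\ge c_0/4-o(1)$. If $\nu>0$, Lemma 5 yields

$$\tau_N-\tau_1\ge g_N-g_1-o(1)\ge x_*-w\Big(\frac{I_*}{1-\kappa}\Big)-o(1).$$

The constant on the right is positive because $w(I_*)=x_*$.

For Theorem 1(b), take $0<c\le w(I_*/(1+\kappa))-x_*$, so that $c\le G(1)-G(0)$. Convexity gives $G(1-j/N)\le G(1)-cj/N$. Hence $z_j+g_j\le z_1+g_1+o(1)$ for all $j$. Lemmas 4 and 5 now show that both $\tau_1$ and $\tau_N$ equal $z_1+g_1+o(1)$.

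For the corollary, $g_N-g_1$ is bounded below by a positive constant, by the preceding estimate or by (17). By (6) and equicontinuity, the first $\lceil\delta N\rceil$ stops and the last $\lceil\delta N\rceil$ stops are then separated by a positive constant in $\tau$, for some fixed $\delta>0$. By symmetry the rank of a given cell is uniform, with ties broken at random. The cell therefore belongs to each of these two groups with probability at least $\delta$. The uncoupled statement is part of Theorem 2. ∎

The mechanism is contained in the inequalities $W(b)<x_*<\bar x$. On average, a firing neighbor sustains a burst better than a silent one, and this drives the avalanche of [1]. A neighbor that spikes at the right moment, however, ends the burst more effectively than a silent one. A small group has time to wait for such coincidences, so each cell that stops makes escape harder for the others. For fixed $N$ and equal initial slow variables, (6) and (17) show that the cells stop one at a time, at asymptotically equal intervals of $B\epsilon/(Nv\sigma)$ iterations.

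For example, $\alpha=4.1$ gives $b=5/4$, $W(b)=-40/9$, $x_*\approx-2.08$ and $\bar x\approx-0.42$. Since $|W|\le|W(b)|$ on $[-b,b]$, Hoeffding's inequality gives $I_*\ge(\bar x-x_*)^2/[2W(b)^2]>0.07$. At $\sigma=10^{-3}$ the formula thus yields $N_c<100$. This is consistent with the avalanches seen for 256 cells in [1], although those simulations lie outside the regime (3).

Finally, we note the limits of the result. It concerns the end of a burst in identical cells that have reached a state (4), and it does not describe burst onsets or the rest of the cycle. The noise is too weak to appear in the limiting formulas, but Lemmas 2 and 3 need it, and we have not proved the theorems for $\eta=0$. Within this setting, no group of fixed size retains the avalanche: the required number of cells grows as $\ln(1/\sigma)/I_*$.

---

[1] N. F. Rulkov, Phys. Rev. Lett. **86**, 183 (2001); arXiv:nlin/0011028.

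[2] G. de Vries, Phys. Rev. E **64**, 051914 (2001).

[3] B. Ibarz, J. M. Casado, and M. A. F. Sanjuán, Phys. Rep. **501**, 1 (2011).

[4] J. Jaquette, S. Kedia, E. Sander, and J. D. Touboul, *Reliability and robustness of oscillations in some slow-fast chaotic systems*, arXiv:2209.05638.

[5] A. Pikovsky, F. Bagnoli, and S. Iubini, *Coherence properties of collective modes in ensembles of oscillators*, arXiv:2601.05963.

[6] J. C. Sommerer, E. Ott, and C. Grebogi, Phys. Rev. A **43**, 1754 (1991).

[7] H. E. Daniels, Proc. R. Soc. London A **183**, 405 (1945).

[8] K. Umeno and K. Okubo, *Exact Lyapunov exponents of the generalized Boole transformations*, arXiv:1510.08569; S. Goto and K. Umeno, arXiv:1707.03607.

[9] V. Baladi, *Positive Transfer Operators and Decay of Correlations* (World Scientific, Singapore, 2000), Chaps. 2 and 3.

[10] A. Blumenthal and Y. Yang, *Positive Lyapunov exponent for random perturbations of predominantly expanding multimodal circle maps*, Ann. Inst. H. Poincaré C (2022).

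[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998), Sec. 2.2.
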